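# Beyond the Mirror: Continuous Sparsification at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous sparsification replaces the search for a binary mask by gradient descent on a relaxed mask. Its theory has largely identified it with $L_1$ regularization, which leaves open whether it can find sparse models that $L_1$ misses. We answer this question for regression with a Gaussian design. Product masks cannot: from a uniform initialization, at any depth and under any weight decay schedule, gradient flow needs $(2-o(1))k\log(d/k)$ samples to recover $k$ of $d$ weights. Stochastic masks with an annealed penalty can. They need only $(2+\varepsilon)k_{\rm eff}\log(d/k)+O_\varepsilon(k+\log d)$ samples, where $k_{\rm eff}\le k$ counts the weights of comparable magnitude, and gradient descent finds the solution in polynomial time. For $k=d^{o(1)}$, we show that the leading term is optimal among low-degree tests for every magnitude profile, including the constant $2$. Beyond regression, annealed masks approximate the $L_0$ problem for convex losses within a factor linear in the restricted condition number. They also prune deep networks in the mean-field scaling to a size that is independent of the width.

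## 1 Introduction

Large neural networks are expensive to store and evaluate, and many of their parameters can be removed at little cost in accuracy. Deciding which ones to remove amounts to solving

$$\min_{x\in\mathbb R^d} f(x)+\alpha\|x\|_0 , \tag{1}$$

which is NP-hard already for least squares (Natarajan, 1995). Continuous sparsification writes $x=m\odot w$ and trains the mask $m$ along with the weights $w$.

Two relaxations of the mask are common. A *product mask* takes real values and is trained with weight decay. Jacobs & Burkholz (2025) showed that it follows a time-dependent mirror flow, and that the decay schedule steers its implicit bias from $L_2$ to $L_1$. A *stochastic mask* stays binary but is random, and its probabilities are trained (Louizos et al., 2018).

The motivation of Jacobs & Burkholz is that learned masks outperform the LASSO in practice. Yet $L_1$ is where their theory ends, and $L_1$ is only a proxy for Eq. (1). Can continuous sparsification provably do better, and if so, by how much?

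For a sparse vector $x^*$, the answer is governed by its *effective sparsity*

$$k_{\rm eff}=\max_{\lambda>0}\frac{T(\lambda)}{\lambda^2},\qquad T(\lambda)=\sum_j (x_j^*)^2\,\mathbf 1\{|x^*_j|\le\lambda\}. \tag{2}$$

We always have $1\le k_{\rm eff}\le k=\|x^*\|_0$, with $k_{\rm eff}=k$ only if all nonzero magnitudes agree. An $L_1$ method pays for all $k$ weights at once. An annealed stochastic mask finds the weights in order of size and pays only for those it is currently resolving.

Our **contributions** are the following.

- Product masks of any depth cannot improve on the $L_1$ sample threshold $2k\log(d/k)$, whatever the weight decay schedule (Theorem 1).
- Annealed stochastic masks lower this threshold to $2k_{\rm eff}\log(d/k)$, without knowledge of the signal (Theorem 2). This is our main result.
- For $k=d^{o(1)}$, a low-degree lower bound matches the new threshold for every magnitude profile (Theorem 3).
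- For convex losses, annealed masks satisfy an oracle inequality for Eq. (1), with weightwise or neuronwise masks (Theorem 4).
- In deep networks with bounded layer norms, they keep $O(1/\varepsilon)$ neurons while raising the objective by at most $\varepsilon$ (Theorem 5).

### 1.1 Related work

**Continuous sparsification.** Weight decay on a product of $D$ factors gives the same objective as an $L_{2/D}$ penalty (Hoff, 2017; Ziyin & Wang, 2023; Kolb et al., 2025). Theorem 1 shows that gradient flow does not inherit the recovery advantage of this penalty. Stochastic masks were developed by Louizos et al. (2018) and Zhou et al. (2021), and studied in linear models by Yin et al. (2020) and Jana et al. (2023). For least squares they are closely related to the exact continuous relaxation of Soubies et al. (2015). To our knowledge, no analysis of their training reaches below the $L_1$ threshold.

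**Implicit bias.** Product parameterizations with small initialization select $L_1$ solutions at every depth (Woodworth et al., 2020; Chou et al., 2023). Jacobs & Burkholz (2025) and Jacobs et al. (2025) incorporate time-dependent regularization, and Berthier (2025) relates the trajectory to the LASSO path. Theorem 1 builds on this mirror structure and on the exponential rescaling of weight decay in Li & Arora (2020).

**Sparse recovery.** The $L_1$ threshold is due to Donoho & Tanner (2009), and Celentano & Montanari (2022) prove barriers for general convex penalties. Unequal magnitudes are known to help purpose-built algorithms, including sequential pursuit (Fletcher et al., 2012) and reweighted $L_1$ (Khajehnejad et al., 2015). Bayesian message passing has thresholds of our type when the prior is known (Takeuchi, 2024). Bandeira et al. (2022) prove the sharp low-degree bound for equal magnitudes. We combine their conditioning method with the notion of coordinate degree studied by Kunisky (2024).

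**Approximation guarantees.** Under restricted strong convexity, guarantees exist for greedy selection (Shalev-Shwartz et al., 2010; Zhang, 2011) and for path following with concave penalties (Wang et al., 2014). The best published order for the sparsity overhead is linear in the restricted condition number (Axiotis & Sviridenko, 2021). Subnetworks of width-independent size can be built by sampling or greedy selection (Barron, 1993; Ye et al., 2020). Theorems 4 and 5 obtain such guarantees from gradient descent on masks.

## 2 Controlling sparsity with annealed masks

**Structure of the exposition.** We first locate the limit of the mirror flow framework. We then show that stochastic masks pass it and that their threshold is optimal. Finally, we turn to general losses. Throughout, $c,C>0$ denote absolute constants unless stated otherwise.

**Optimization problem.** Fix $x^*\in\mathbb R^d$ with $1\le k<d$ nonzero entries, and let

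$$y=Xx^*+\xi,\qquad f(x)=\tfrac12\|y-Xx\|^2 . \tag{3}$$

The entries of $X\in\mathbb R^{n\times d}$ are independent $N(0,1/n)$, and the noise $\xi\sim N(0,\sigma^2I/n)$ is independent of $X$.

**Mirror flow.** A *product mask* sets $x_j=P(w_j)$, where $w_j$ is a vector of factors and $P$ is a positively homogeneous $C^2$ function of degree $D$. Products of $D$ factors are the main example. Gradient flow with a locally integrable weight decay $\alpha_t$ is

$$\dot w_j=X_j^\top(y-Xx)\,\nabla P(w_j)-\alpha_tw_j .$$

We call the initialization *uniform* if $w_j(0)$ does not depend on $j$.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$, let $d/k\to\infty$, and suppose $n\le(2-\varepsilon)k\log(d/k)$. With probability tending to one, every product mask, uniform initialization and schedule satisfies*

$$\|x_t-x^*\|_\infty\ge\tfrac12\min_{j:\,x_j^*\ne0}|x_j^*|\qquad\text{for all }t .$$

*This holds even if all three are chosen after seeing the data.*

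**Proof.** See Appendix A. The steps are: a) each $x_{t,j}$ is the same monotone function of $X_j^\top q_t$ for one vector $q_t$; b) no vector separates the support columns from the others.

**Leaving the mirror.** Let $m_j\sim\mathrm{Bernoulli}(p_j)$ independently and $x=m\odot w$. The expectation of the masked version of Eq. (1) is

$$J_\alpha(p,w)=\mathbb E_m f(m\odot w)+\alpha\sum_jp_j . \tag{4}$$

We minimize it over $\Omega=[p_{\min},1]^d\times\{w:|w_j|\le R\}$, where $0<p_{\min}\le1/d$. The floor $p_{\min}$ lets pruned weights keep learning, at the cost of at most one active weight on average. We measure stationarity by

$$\operatorname{gap}_\alpha(\omega)=\max_{\omega'\in\Omega}\langle\nabla J_\alpha(\omega),\omega-\omega'\rangle .$$

**Definition.** An *annealed descent* with schedule $(\alpha_i,\delta_i)_{i\ge0}$ is a continuous path in $\Omega$ divided into stages. During stage $i$, the objective $J_{\alpha_i}$ never exceeds its value at the start of the stage. The stage ends at a point with $\operatorname{gap}_{\alpha_i}\le\delta_i$.

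Projected gradient descent produces such a path (Section 3). Our results hold for *every* such path, so they require no escape from saddles or local minima.

**Dynamic regularization.** The *standard schedule* starts at $p_j=p_{\min}$, $w=0$ and uses

$$\alpha_i=\rho^i\alpha_0,\qquad \delta_i=\frac{p_{\min}^2\alpha_i^2}{2LR^2},\qquad \tfrac12\le\rho<1,\qquad f(0)\le\alpha_0\le\tfrac12LR^2, \tag{5}$$

where $\alpha_0>0$ and $L$ is a smoothness parameter. In model (3) we take $\alpha_0=\|y\|^2$, $L=2$ and $R=2\|y\|$. None of these choices uses $x^*$, $k$ or $\sigma$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, and use the standard schedule with $1-\rho\le c\varepsilon^4$ and $dp_{\min}\le c\varepsilon^4$. Suppose $M\ge1$ and $\lambda_{\min}\ge0$ satisfy*

$$\sigma^2+T(\lambda)\le M\lambda^2\qquad\text{for all }\lambda\ge\lambda_{\min}, \tag{6}$$

*and that*

$$n\ge\max\big\{(2+\varepsilon)M\log(d/k),\ C\varepsilon^{-8}(k+\log d)\big\}.$$

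*Then, with probability at least $1-1/d$, every annealed descent satisfies*

$$\mathbb E_m\|x-x^*\|^2\le T\big((1+\varepsilon)\lambda_i\big)+\varepsilon M\lambda_i^2$$

*throughout every stage with $\lambda_i:=\sqrt{2\alpha_i}\ge\lambda_{\min}$. If $\sigma=0$, one may take $M=k_{\rm eff}$ and $\lambda_{\min}=0$, and the error tends to zero geometrically in $i$.*

**Proof.** See Appendix B. We compare $J_\alpha$ with its counterpart for an orthogonal design, which hard thresholding minimizes. The steps are: a) an energy barrier surrounds the thresholded signal; b) every approximately stationary point inside lies far below the barrier; c) one update of $\alpha$ cannot close this margin.

**Optimality.** The ratio in Eq. (6) also determines when the problem becomes hard. Fix $\lambda>0$ and suppose all weights larger than $\lambda$ have been revealed and subtracted. Consider the task of merely detecting the remaining weights.

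Under $\mathbb P$, the data follow model (3), with the entries of $x^*$ of magnitude at most $\lambda$ placed at uniformly random positions. Under $\mathbb Q$, the variables $X$ and $y$ have the same marginals but are independent. A statistic has *degree at most $D$* if it is a sum of functions in $L^2(\mathbb Q)$, each depending on $y$ and on at most $D$ columns. This includes all polynomials of degree $D$.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$, and let $d\to\infty$ with $k=d^{o(1)}$. Put $M=(\sigma^2+T(\lambda))/\lambda^2$ and suppose $n\le(2-\varepsilon)M\log d$. Then, uniformly over statistics $\psi$ of degree at most $\varepsilon M/32$ with finite variances,*

$$|\mathbb E_{\mathbb P}\psi-\mathbb E_{\mathbb Q}\psi|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}\psi}+\sqrt{\operatorname{Var}_{\mathbb Q}\psi}\Big).$$

**Proof.** See Appendix C. We condition on all small marginal likelihood ratios being bounded, and then expand $\psi$ orthogonally over sets of columns.

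**Remark.** Take $\sigma=0$ and the maximizing $\lambda$ in Eq. (2). Any exact recovery method yields a test: append fresh columns carrying the large weights, recover the signal, and check the fit. If $k=d^{o(1)}$, $k_{\rm eff}\to\infty$ and $k=o(k_{\rm eff}\log d)$, then Theorems 2 and 3 meet at $n=2k_{\rm eff}\log d$.

**Convex losses.** We now drop the statistical model. Each $x_j$ may be a block of weights that share one mask, such as the outgoing weights of a neuron. Then $|x_j|$ is its Euclidean norm, $\|x\|_1=\sum_j|x_j|$, and $\|x\|_0$ counts nonzero blocks.

**Theorem 4.** *Let $f\ge0$ be convex and $C^2$, with $\nabla^2_{jj}f\preceq LI$ for every block. Fix any $x^*$ with $\max_j|x_j^*|\le R$. Throughout stage $i$ of every annealed descent with the standard schedule,*

$$J_{\alpha_i}\le f(x^*)+3\alpha_i+5\sqrt{L\alpha_i}\,\|x^*\|_1 . \tag{7}$$

*Let $\mu>0$ and $K=3+28(L/\mu)\|x^*\|_0$. Suppose in addition that*

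$$f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle+\tfrac\mu2\|x^*-x\|^2$$

*whenever $\|x\|_0\le2K$ and $\max_j|x_j|\le R$. Then*

$$\mathbb E_mf(x)+\alpha_i\sum_jp_j\le f(x^*)+\alpha_iK . \tag{8}$$

**Proof.** See Appendix D. We track $(J_{\alpha_i}-f(x^*))/\alpha_i$. Each block of $x^*$ adds $O(L/\mu)$ to it over the entire schedule.

**Remark.** Stop when the expected size $\sum_jp_j$ reaches $K$ or when $\alpha_i\le\varepsilon/K$. By Eq. (8), the expected loss is then at most $f(x^*)+\varepsilon$. Moreover, $J_\alpha$ is affine in each $p_j$, so the mask can be rounded one entry at a time without increasing the left side of Eq. (8).

**Deep networks.** Without convexity, we run the schedule upward, starting from a dense network. Let $x\in[0,1]^d$ collect one scale per neuron, so that now $w\in[0,1]^d$. The remaining parameters $v$ range over a compact convex set and are trained jointly.

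**Theorem 5.** *Let $f(x,v)$ be $C^2$, with $f\ge\beta\|x\|_1$ and $\partial^2f/\partial x_j^2\le C_0e^{\|x\|_1}$ for some $\beta,C_0>0$. Start from $p=\mathbf 1$ at any network with objective value $f_0$, and use $\alpha_i=\delta_i=2^i/d^2$. There is a constant $C_1$, depending only on $f_0,\beta,C_0$, such that every stage of an annealed descent with $\alpha_i\le(3C_1)^{-2}$ ends with*

$$\mathbb E_mf\le f_0+3C_1\sqrt{\alpha_i},\qquad \sum_jp_j\le C_1/\sqrt{\alpha_i}.$$

**Proof.** See Appendix E, which also verifies the assumptions for tanh networks of any depth with an $L_1$ penalty on the scales.

**Potential drawbacks.** The constants in Theorem 2 are large, so its constant-factor gains are asymptotic in $d/k$. Theorem 3 is the standard kind of evidence for computational hardness, but it does not cover all algorithms. For instance, lattice methods can exploit exactly known noiseless coefficients. Theorem 1 does not cover finite step sizes or nonuniform initializations. Theorem 5 is width-independent only when $f_0$ is, as in the mean-field scaling. Finally, we analyze Eq. (4) itself, not its hard-concrete or straight-through surrogates.

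**Take away.** A mirror flow needs one dual vector that singles out the whole support at once. A stochastic mask stops shrinking a weight once it is active. Recovered weights therefore no longer interfere with the search for the remaining ones.

## 3 The algorithm: annealed stochastic masks

**Gradients.** Let $\phi_j(v)$ be the expected loss when $x_j$ is set to $v$ and all other masks are sampled. Then $\mathbb E_mf=p_j\phi_j(w_j)+(1-p_j)\phi_j(0)$, so

$$\partial_{p_j}J_\alpha=\phi_j(w_j)-\phi_j(0)+\alpha,\qquad \nabla_{w_j}J_\alpha=p_j\nabla\phi_j(w_j). \tag{9}$$

Both can be estimated without bias by sampling masks. For least squares they are computed exactly in $O(nd)$ operations, because

$$\mathbb E_mf=f(p\odot w)+\tfrac12\sum_j\|X_j\|^2p_j(1-p_j)w_j^2 .$$

Let $\Delta$ be the diameter of $\Omega$, and let $\Lambda\ge\delta_i/\Delta^2$ be a Lipschitz constant of $\nabla J_\alpha$.

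> **Algorithm 1.** For $i=0,1,\dots$, repeat the following until the stage ends.
>
> 1. Compute $g$ with $\|g-\nabla J_{\alpha_i}(\omega)\|\le\delta_i/(4\Delta)$.
> 2. If $\max_{\omega'\in\Omega}\langle g,\omega-\omega'\rangle\le\delta_i/2$, end the stage.
> 3. Otherwise set $\omega\leftarrow\operatorname{Proj}_\Omega\big(\omega-g/(2\Lambda)\big)$.

**Proposition 6.** *The linearly interpolated iterates form an annealed descent. Stage $i$ takes at most $32\Lambda\Delta^2J/\delta_i^2$ steps, where $J$ is its initial objective value.*

**Proof.** At termination the true gap is at most $3\delta_i/4$. Otherwise, the step $s$ minimizes $\langle g,s\rangle+\Lambda\|s\|^2$ over feasible displacements. Moving a fraction $\delta_i/(4\Lambda\Delta^2)$ toward the maximizer in line 2 shows that this minimum is at most $-\delta_i^2/(16\Lambda\Delta^2)$. Young's inequality then gives

$$\langle\nabla J_{\alpha_i},s\rangle+\tfrac\Lambda2\|s\|^2\le-\frac{\delta_i^2}{32\Lambda\Delta^2}.$$

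The left side bounds the change in $J_{\alpha_i}$. It is convex in $s$ and vanishes at zero, so the objective stays at or below its previous value on the whole segment. The step count follows from $J_{\alpha_i}\ge0$. $\square$

**Cost.** Suppose $f$ and its first and second partial derivatives are bounded by $F$ on the box. Then $2F\dim\Omega$ is a Lipschitz constant of $\nabla J_\alpha$. By Hoeffding's inequality, polynomially many sampled masks suffice in line 1 with high probability. For a fixed $\rho$, the cost of reaching level $\alpha$ is thus polynomial in the dimension and in $F$, $L$, $R$, $1/p_{\min}$ and $1/\alpha$.

## 4 Examples

We report no experiments. The table evaluates Theorems 1 and 2 for $\sigma=0$, $k\to\infty$ and $d/k\to\infty$, to leading order.

| Nonzero weights | $k_{\rm eff}$ | Necessary for product masks | Sufficient for stochastic masks |
|---|---|---|---|
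| Equal magnitudes | $k$ | $2k\log(d/k)$ | $2k\log(d/k)$ |
| Uniform on $[-1,1]$ | $k/3$ | $2k\log(d/k)$ | $\tfrac23k\log(d/k)$ |
| Gaussian | $\approx0.214\,k$ | $2k\log(d/k)$ | $0.43\,k\log(d/k)$ |
| $2^{-1},\dots,2^{-k}$ | $<4/3$ | $2k\log(d/k)$ | $O(k+\log d)$ |

The random profiles follow from the Glivenko–Cantelli theorem. The Gaussian constant is $\max_{u>0}\Pr(\chi_3^2\le u)/u$. In the last row the gain over $L_1$ is unbounded.

## 5 Discussion

Jacobs & Burkholz (2025) showed that a regularization schedule can steer a learned mask from $L_2$ to $L_1$. We have shown that, in sample complexity, product masks under gradient flow go no further. With stochastic masks, a schedule takes gradient descent on the $L_0$ objective to the low-degree threshold of sparse regression. Two questions remain open: the exact threshold when $k$ is proportional to $d$, and whether single-sample surrogate gradients share these guarantees.

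## A Mirror flow framework

We prove Theorem 1.

**Mirror representation.** Let $A_t=\int_0^t\alpha_s\,ds$ and $q_t=\int_0^te^{-(D-2)A_s}(y-Xx_s)\,ds$. By homogeneity, $\tilde w_j=e^{A_t}w_j$ solves

$$\dot{\tilde w}_j=(X_j^\top\dot q_t)\,\nabla P(\tilde w_j).$$

Let $\gamma$ be the maximal solution of $\gamma'=\nabla P(\gamma)$ through the common initial value. Uniqueness gives $\tilde w_j=\gamma(X_j^\top q_t)$. The argument cannot reach a finite endpoint of the domain of $\gamma$, because $\gamma$ is unbounded there. Hence

$$x_{t,j}=e^{-DA_t}\,\Phi(X_j^\top q_t),\qquad \Phi=P\circ\gamma,\qquad \Phi'=\|\nabla P(\gamma)\|^2\ge0 .$$

Put $Z=\sqrt nX$ and $s_i=\operatorname{sign}x_i^*$. If the conclusion fails at time $t$, then $s_i(x_{t,i}-x_{t,j})>0$ for all $i$ in the support and all $j$ outside it. By monotonicity, some unit vector $q$ satisfies

$$s_i(Z_i-Z_j)^\top q>0\qquad\text{for all such }i,j. \tag{10}$$

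**No separating vector exists.** We use the $\epsilon$-net theorem (Blumer et al., 1989). For $a\le1/2$, a sample of at least $Ca^{-1}(n+1)\log(1/a)$ independent points in $\mathbb R^n$ meets every half-space of measure at least $a$, with probability at least $1-a$.

Take $\tau^2=(2-\varepsilon/2)\log(d/k)$ and $a=(k/d)^{1-\varepsilon/8}$. For large $d/k$, every half-space $\{z:z^\top q>\tau\}$ with $\|q\|=1$ has Gaussian measure at least $a$. The required sample size is $O\big(k(d/k)^{1-\varepsilon/8}\log^2(d/k)\big)=o(d)$. So, with probability tending to one, each of these half-spaces contains a column outside the support.

Applying this to $\pm q$ in Eq. (10) gives $s_iZ_i^\top q>\tau$ on the support. Hence $\|\sum_is_iZ_i\|^2>k^2\tau^2$. The left side is distributed as $k\chi_n^2$, and $\Pr(\chi_n^2>k\tau^2)\to0$ by Chebyshev's inequality. $\square$

## B Proof of the main result

The proof has four parts:

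- Stationarity rules out profitable changes of one coordinate (Lemma 7).
- Gaussian columns interact weakly (Lemma 8).
- There is an energy barrier, and every stage ends far below it (Lemma 9).
- An induction over the stages completes the argument.

Since $\Omega$ is a product, the gap splits as $\sum_j(a_j+a_j')$, where $a_j,a_j'\ge0$ are the contributions of $p_j$ and $w_j$. Put $e_j=a_j+a'_j/p_j$. At the end of stage $i$,

$$\sum_je_j\le\delta_i/p_{\min}\le\alpha_ip_{\min}. \tag{11}$$

**Lemma 7.** *If $f$ is convex, replacing $(p_j,w_j)$ by any feasible pair $(p',v)$ lowers $J_\alpha$ by at most $e_j$.*

**Proof.** The objective is affine in $p_j$, so changing $p_j$ gains at most $a_j$. Then changing $w_j$ gains $p'(\phi_j(w_j)-\phi_j(v))$. By convexity and Eq. (9), this is at most $a_j'/p_j$. $\square$

Set $\zeta=\varepsilon/100$ and $\eta=c'\zeta^4$, with $c'$ a sufficiently small absolute constant. Choose $c$ in Theorem 2 so that $1-\rho\le\eta$ and $dp_{\min}\le\eta$.

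We treat the noise as one more Gaussian column, whose weight is never trained: $\xi=\sigma X_0$, $x_0^*=\sigma$ and $x_0\equiv0$. Let $S$ be the support together with the index $0$, and let $N$ be its complement. For a vector $h$, write $h_S$ and $h_N$ for its restrictions, padded with zeros. Let $I+\Gamma$ be the Gram matrix of the normalized columns, so that $\Gamma$ has zero diagonal.

**Lemma 8.** *With probability at least $1-1/d$, all column norms lie in $[1-\eta,1+\eta]$, and every $h$ satisfies*

$$\|(\Gamma h_S)_S\|\le\eta\|h_S\|,\qquad \|(\Gamma h_N)_S\|\le b,\qquad h_N^\top\Gamma h_N\ge-2b\|h_N\|, \tag{12}$$

*where $b=\theta\|h_N\|_1+\eta\|h_N\|$ and $\theta=(1+\eta)\sqrt{2\log(d/k)/n}$.*

**Proof.** Let $Z$ be a standard Gaussian matrix, and let $g,g'$ be standard Gaussian vectors whose lengths are its numbers of rows and columns. For a continuous function $\psi$ on the unit sphere, the Slepian–Gordon inequalities (Gordon, 1985) give

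$$\mathbb E\max_{\|v\|=1}\big(\|Zv\|-\psi(v)\big)\le\mathbb E\|g\|+H,\qquad \mathbb E\min_{\|v\|=1}\big(\|Zv\|+\psi(v)\big)\ge\mathbb E\|g\|-H,$$

where $H=\mathbb E\max_{\|v\|=1}(\langle g',v\rangle-\psi(v))$. For $\psi=\tau\|\cdot\|_1$ with $\tau^2=2\log(d/k)$,

$$H^2\le d\,\mathbb E(|g'_1|-\tau)_+^2\le de^{-\tau^2/2}=k .$$

Let $\Pi$ project onto the span of $X_S$. Given $X_S$, the matrix $\sqrt n\,\Pi X_N$ is standard Gaussian with $k+1$ rows in an orthonormal basis. Apply the first inequality to it and the second to $\sqrt nX_N$. Both extrema are $1$-Lipschitz in $Z$, so they concentrate.

With $\eta_0=\eta/20$, the assumption $n\ge C\varepsilon^{-8}(k+\log d)$ therefore gives, for all $v$ supported on $N$,

$$\|\Pi Xv\|\le\frac{\tau}{\sqrt n}\|v\|_1+\eta_0\|v\|,\qquad \|Xv\|\ge(1-\eta_0)\|v\|-\frac\tau{\sqrt n}\|v\|_1 .$$

The same argument with $\psi=0$ puts all column norms and all singular values of $X_S$ in $[1-\eta_0,1+\eta_0]$. For large $C$, the total failure probability is at most $1/d$.

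After normalization, the singular values of $X_S$ lie in $[1-3\eta_0,1+3\eta_0]$, which proves the first claim in Eq. (12). Now take $v_j=h_j/\|X_j\|$ on $N$. The bound on $\|\Pi Xv\|$ proves the second claim. The bound on $\|Xv\|$ gives $\|Xv\|\ge\|h_N\|-b$, and hence $\|Xv\|^2\ge\|h_N\|^2-2b\|h_N\|$. This is the third claim. $\square$

**Normalization.** We work on the event of Lemma 8. Normalize the columns and multiply $w_j$ and $x_j^*$ by $\|X_j\|$. This leaves the objective and the gap unchanged. Eq. (6) now holds with $M'=M(1+\eta)^2/(1-\eta)^2$. The assumption $n\ge(2+\varepsilon)M\log(d/k)$ gives

$$\theta\sqrt{M'}\le1-6\zeta . \tag{13}$$

Moreover, $\|y\|^2\ge(1-\eta)\sum_{j\ge0}(x_j^*)^2$. Thus $x^*$ lies in the box and $\max_j|x_j^*|\le\lambda_0$.

**Excess energy.** Fix a stage with $\lambda=\sqrt{2\alpha}\ge\lambda_{\min}$. Define

$$U=M'\lambda^2,\qquad h=\mathbb E_mx-x^*,\qquad E_j=\mathbb E_m(x_j-x_j^*)^2 .$$

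For $j\ge1$ we have $E_j\ge(1-p_j)(x_j^*)^2$, and therefore

$$G_j:=\tfrac12E_j+\alpha p_j-\tfrac12\min\{(x_j^*)^2,\lambda^2\}\ge0 .$$

Set $G_0=0$. Let $G_S$ and $G_N$ be the sums of $G_j$ over $S$ and $N$, and let $G=G_S+G_N$. Because the masks are independent, $J_\alpha$ differs from

$$W=G+\tfrac12h^\top\Gamma h$$

by a quantity that is constant during the stage.

For $j\in N$ we have $G_j=\tfrac12p_j(w_j^2+\lambda^2)$ and $h_j=p_jw_j$, so

$$\lambda\|h_N\|_1\le G_N,\qquad\|h_N\|^2\le2G_N . \tag{14}$$

For every $j$ we have $E_j\le(x_j^*)^2+2G_j$. If $j\ge1$ and $|x_j^*|>(1+\zeta)\lambda$, then also

$$2G_j=E_j-\lambda^2(1-p_j)\ge\big(1-(1+\zeta)^{-2}\big)E_j\ge\zeta E_j .$$

Combining the two cases gives

$$E_j\le(x_j^*)^2\,\mathbf 1\{|x_j^*|\le(1+\zeta)\lambda\}+2G_j/\zeta\qquad(j\ge1). \tag{15}$$

**Lemma 9.** *At any point with $G\le\zeta^2U$:*

*a) $\sum_{j\ge0}E_j\le(1+2\zeta)^2U$ and $W\ge\zeta G-3\eta U$.*

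*b) If the point ends the stage, then $\max\{G,W\}\le C\eta U/\zeta$.*

**Proof.** a) By Eqs. (6) and (15),

$$\|h\|^2\le\sum_{j\ge0}E_j\le\big((1+\zeta)^2+2\zeta\big)U\le(1+2\zeta)^2U .$$

By Eqs. (13) and (14),

$$\|h_N\|\le\zeta\sqrt{2U},\qquad b\le(1-6\zeta)G_N/\sqrt U+\eta\sqrt U .$$

It follows that

$$(\|h_S\|+2\|h_N\|)\,b\le(1+5\zeta)\sqrt U\,b\le(1-\zeta)G_N+2\eta U .$$

Expanding $h=h_S+h_N$ and using Eq. (12), we obtain

$$h_N^\top\Gamma h\ge-(1-\zeta)G_N-2\eta U,\qquad \tfrac12h^\top\Gamma h\ge-(1-\zeta)G_N-3\eta U . \tag{16}$$

The second inequality gives the bound on $W$.

b) Let $\bar x_j=x_j^*\mathbf 1\{|x_j^*|>\lambda\}$ for $j\ge1$, and let $\bar x_0=0$. Apply Lemma 7 with the pair $(1,x_j^*)$ if $|x_j^*|>\lambda$, and with $(p_{\min},0)$ otherwise. After this replacement, the mean of $x_j$ is $\bar x_j$ and $G_j\le\alpha p_{\min}$. Since $\Gamma$ has zero diagonal, the original point satisfies

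$$G_j\le\alpha p_{\min}+e_j+(\bar x_j-\mathbb E_mx_j)(\Gamma h)_j\qquad(j\ge1). \tag{17}$$

By Eq. (11), the first two terms sum over $j$ to at most $2\alpha dp_{\min}\le\eta U$.

Summing Eq. (17) over $N$ gives $G_N\le\eta U-h_N^\top\Gamma h$. Together with Eq. (16) and $G_N\ge0$, this yields

$$G_N\le3\eta U/\zeta,\qquad h_N^\top\Gamma h\le\eta U .$$

Consequently, $\|(\Gamma h)_S\|\le\eta\|h_S\|+b\le C\eta\sqrt U/\zeta$. We also have $\|\bar x-\mathbb E_mx\|\le\|\bar x-x^*\|+\|h\|\le3\sqrt U$. Summing Eq. (17) over $S\setminus\{0\}$ therefore gives $G_S\le C\eta U/\zeta$. Finally,

$$h^\top\Gamma h\le\|h_S\|\,\|(\Gamma h)_S\|+h_N^\top\Gamma h\le C\eta U/\zeta .\qquad\square$$

**Proof of Theorem 2.** We show by induction that every stage with $\lambda_i\ge\lambda_{\min}$ starts with

$$\max\{G,W\}\le C'\eta U/\zeta \tag{18}$$

for an absolute constant $C'$.

*Initial point.* Here $G=\alpha_0dp_{\min}\le\eta U$, $h=-x^*$ and $\|h\|^2\le U$. So Eq. (18) follows from Eq. (12).

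*During a stage.* Suppose Eq. (18) holds at its start. For small $c'$, the stage begins with $G<\zeta^2U$. If $G$ ever reached $\zeta^2U$, then Lemma 9a would give

$$W\ge(\zeta^3-3\eta)U>C'\eta U/\zeta ,$$

which contradicts descent. By continuity, $G<\zeta^2U$ throughout the stage, and Lemma 9b applies at its end.

*Between stages.* Replacing $\alpha$ by $\rho\alpha$ changes $G$ and $W$ by the same amount. Coordinates with $(x_j^*)^2\le\rho\lambda^2$ contribute a nonpositive change. Every other coordinate contributes at most

$$(1-\rho)\alpha(1-p_j)\le\frac{1-\rho}{2\rho}E_j .$$

By Lemma 9a, the total increase is at most $2\eta U$. Since $U$ shrinks by at most a factor of two, Eq. (18) holds for the next stage when $C'$ is large enough. The choice of $C'$ does not depend on $c'$.

*Conclusion.* Sum Eq. (15), use $G\le\zeta^2U$, and undo the normalization. In the original coordinates,

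$$\mathbb E_m\|x-x^*\|^2\le T\Big(\frac{1+\zeta}{1-\eta}\lambda_i\Big)+\frac{2\zeta M'\lambda_i^2}{(1-\eta)^2}\le T\big((1+\varepsilon)\lambda_i\big)+\varepsilon M\lambda_i^2 .\qquad\square$$

## C Optimality of the threshold

We prove Theorem 3. Put $Z=\sqrt nX$ and rescale $y$ so that $y\sim N(0,I_n)$. Given the placement of the signal,

$$y=Z\beta+\sqrt{1-\|\beta\|^2}\,\xi',\qquad \xi'\sim N(0,I_n),\qquad \beta_j^2\le1/M .$$

Let $s=\varepsilon/32$, $D=\lfloor sM\rfloor$ and $B=d^{1-\varepsilon/4}$.

**Marginal likelihood ratios.** Take a nonempty subset $A$ of the support with $|A|\le D$, and put $r^2=\|\beta_A\|^2\le|A|/M\le s$. The density $L_A$ of $(y,Z_A)$ relative to $\mathbb Q$ satisfies

$$\log L_A=-\tfrac n2\log(1-r^2)+\tfrac12\big(\|y\|^2-\|\tilde y\|^2\big),\qquad \tilde y=\frac{y-Z_A\beta_A}{\sqrt{1-r^2}} .$$

Under the planted law, $y_l$ and $\tilde y_l$ are standard Gaussians with correlation $\sqrt{1-r^2}$. Hence $\tfrac12(y_l-\tilde y_l)(y_l+\tilde y_l)$ is $r$ times a product of two independent standard Gaussians. It follows that

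$$\mathbb EL_A^s=\big[(1-r^2)^{s}(1-s^2r^2)\big]^{-n/2}\le\exp\Big(\frac{nr^2s(1+s)}{2(1-s)}\Big)\le d^{\,s|A|(1-3\varepsilon/8)} .$$

Markov's inequality gives $\Pr(L_A>B^{|A|})\le d^{-\varepsilon^2|A|/256}$. There are at most $k^l$ such sets of size $l$, and $k=d^{o(1)}$. So the event that $L_A\le B^{|A|}$ for all these sets has probability $\pi=1-o(1)$, and $\pi$ is the same for every placement.

Let $\mathbb P'$ be the law of the data conditioned on this event. Since $d\mathbb P'/d\mathbb P\le1/\pi$,

$$|\mathbb E_{\mathbb P'}\psi-\mathbb E_{\mathbb P}\psi|\le\sqrt{(1/\pi-1)\operatorname{Var}_{\mathbb P}\psi}. \tag{19}$$

**Orthogonal expansion.** Center $\psi$ under $\mathbb Q$ and take its Efron–Stein expansion over the columns, $\psi=\sum_{|A|\le D}\psi_A$. Each $\psi_A$ depends only on $(y,Z_A)$ and has mean zero in each column of $A$. The components are orthogonal in $L^2(\mathbb Q)$, whose norm we denote by $\|\cdot\|$.

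The conditioning involves only $y$ and the support columns. Given the placement, $\psi_A$ therefore has mean zero unless $A$ lies in the support, which happens with probability at most $(k/d)^{|A|}$. In that case, the conditioned density of $(y,Z_A)$ is at most $B^{|A|}/\pi$ and integrates to one. Its squared norm is then at most $B^{|A|}/\pi$, so

$$|\mathbb E_{\mathbb P'}\psi_A|\le(k/d)^{|A|}\big(B^{|A|}/\pi\big)^{1/2}\|\psi_A\|\qquad(A\ne\emptyset).$$

The density of $y$ is at most $1/\pi$, so $|\mathbb E_{\mathbb P'}\psi_\emptyset|\le\sqrt{1/\pi-1}\,\|\psi_\emptyset\|$. By the Cauchy–Schwarz inequality,

$$|\mathbb E_{\mathbb P'}\psi|^2\le\Big(\frac1\pi-1+\frac1\pi\sum_{l\ge1}(k^2B/d)^l\Big)\|\psi\|^2=o(1)\operatorname{Var}_{\mathbb Q}\psi .$$

Together with Eq. (19), this proves the theorem. $\square$

## D Convex losses

We prove Theorem 4. Summing one-coordinate deviations, as we do below, is in the spirit of smoothness arguments for games (Roughgarden, 2015).

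Put $\gamma_i=\sqrt{2L\alpha_i}$, so that $\gamma_i\le\rho^{i/2}LR$. At the end of stage $i$, let $F_i=\mathbb E_mf(x)-f(x^*)$ and $s_i=\sum_jp_j$.

**The end of one stage.** For $x_j^*\ne0$, the vector $v=(\gamma_i/L)\,x_j^*/|x_j^*|$ is feasible. Eq. (9) and convexity give

$$(1-p_j)\big(\phi_j(0)-\phi_j(v)-\alpha_i\big)\le a_j+\frac{1-p_j}{p_j}a_j'=e_j-a_j' .$$

Smoothness gives $\phi_j(0)-\phi_j(v)\ge-\langle\nabla\phi_j(0),v\rangle-\alpha_i$. Combining the two and multiplying by $L|x_j^*|/\gamma_i$ yields

$$-(1-p_j)\langle\nabla\phi_j(0),x_j^*\rangle\le(1-p_j)\gamma_i|x_j^*|+\frac{LR}{\gamma_i}(e_j-a_j').$$

This also holds when $x_j^*=0$. Moreover, $p_j\langle\nabla\phi_j(w_j),w_j-x_j^*\rangle\le a_j'$. Adding these inequalities over $j$ and using Eqs. (5) and (11), we get

$$\mathbb E_m\langle\nabla f(x),x-x^*\rangle\le\gamma_i\sum_j(1-p_j)|x_j^*|+\tfrac14\rho^{i/2}\alpha_i . \tag{20}$$

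By convexity, the right side bounds $F_i$.

Now assume restricted strong convexity and $s_i\le K$. Independence and Markov's inequality give $\Pr(m_j=0,\ \|m\|_0\le2K)\ge(1-p_j)/2$. The quadratic term therefore contributes at least $\frac\mu4\sum_j(1-p_j)|x_j^*|^2$ in expectation. Subtracting it from Eq. (20) gives

$$F_i\le\gamma_i\sum_j|x_j^*|\,\mathbf 1\{\gamma_i>\mu|x_j^*|/4\}+\tfrac14\rho^{i/2}\alpha_i . \tag{21}$$

**Summing over stages.** Let $V_i=(J_{\alpha_i}-f(x^*))/\alpha_i$ at the start of stage $i$. Then $V_0\le2$. Descent gives $F_i/\alpha_i+s_i\le V_i$, while $V_{i+1}=F_i/\alpha_{i+1}+s_i$. Hence

$$V_{i+1}\le V_i+\frac{1-\rho}{\rho}\,\frac{F_i}{\alpha_i}. \tag{22}$$

We use $\gamma_i/\alpha_i=2L/\gamma_i$ and

$$\frac{1-\rho}{\rho}\sum_{l\ge0}\rho^{l/2}=\frac{1+\sqrt\rho}{\rho}\le\frac72 .$$

The tolerance terms add less than $1$ in total. Inserting Eq. (20) into Eq. (22) gives $V_i\le3+7L\|x^*\|_1/\gamma_i$, which implies Eq. (7).

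For Eq. (8), suppose inductively that $V_l\le K$ for all $l\le i$. If $F_l>0$, then $s_l\le V_l\le K$, so Eq. (21) applies at stage $l$. If $F_l\le0$, it holds trivially. Block $j$ contributes only while $\gamma_l>\mu|x_j^*|/4$, so its total contribution to Eq. (22) is at most

$$\frac72\cdot2L|x_j^*|\cdot\frac4{\mu|x_j^*|}=\frac{28L}\mu .$$

Thus $V_{i+1}\le K$. Descent extends both bounds from the start of a stage to the whole stage. $\square$

## E Neuronwise pruning

**Proof of Theorem 5.** Set

$$B=(f_0+1)/\beta,\qquad L=\max\{4,\ C_0e^{1+2B}\},\qquad C_1=3+B\sqrt L .$$

We show by induction that every stage with $\alpha=\alpha_i\le(3C_1)^{-2}$ starts with $J_\alpha\le f_0+3C_1\sqrt\alpha$. This holds at stage $0$, because $\alpha_0d=\sqrt{\alpha_0}$.

At the end of such a stage, $J_\alpha\le f_0+1$, and so $\sum_jp_jw_j\le B$. For $w_l\in[0,1]$ we have $\mathbb Ee^{m_lw_l}\le e^{2p_lw_l}$. Hence $\phi_j''\le L$ on $[0,1]$.

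Call $j$ *light* if $w_j\le\sqrt{\alpha/L}$, which implies $w_j\le1/2$. In the definition of the gap, replace every light pair $(p_j,w_j)$ by the feasible pair $\big(p_{\min},(2-p_{\min}/p_j)w_j\big)$. By Eq. (9) and Taylor's theorem,

$$\alpha\ge\sum_{j\text{ light}}(p_j-p_{\min})\big[\alpha+\phi_j(w_j)-\phi_j(0)-w_j\phi_j'(w_j)\big]\ge\frac\alpha2\sum_{j\text{ light}}(p_j-p_{\min}).$$

The light neurons thus have total probability at most $3$. The others have total probability at most $B\sqrt{L/\alpha}$. Therefore $\sum_jp_j\le C_1/\sqrt\alpha$.

Doubling $\alpha$ now raises the objective by at most $C_1\sqrt\alpha$. Since $4\le3\sqrt2$, the induction continues. $\square$

**Deep tanh networks.** For an input $u$, consider $D$ hidden layers of arbitrary widths,

$$h_j^1=\tanh\langle v_j,u\rangle,\qquad h_i^{l+1}=\tanh\Big(\sum_jA^l_{ij}x_j^lh_j^l\Big),\qquad\text{output}=\sum_jA_j^Dx_j^Dh_j^D .$$

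All parameters are trained, with the entries of $A^l$ in $[-1,1]$ and the $v_j$ in a fixed ball. Let $f$ be the average logistic loss plus $\beta\sum_{l,j}x_j^l$.

Put $Q=1+\|x\|_1$ and differentiate with respect to one scale. The preactivations of the next layer have first and second derivatives bounded by $(1,0)$. Each further layer turns bounds $(a,b)$ into $(Qa,\,Q(a^2+b))$. The first two derivatives of the logistic loss are bounded by one, so

$$\partial^2f/\partial x_j^2\le(D+1)Q^{2D}\le e(D+1)(2D)!\,e^{\|x\|_1}.$$

Thus $C_0$ depends only on the depth. In the mean-field scaling, each $x_j^l$ is of order one over the width of its layer. Then $f_0$, and hence $C_1$, is bounded independently of the widths, the input dimension and the number of training points.
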